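\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Real}{Real}
\DeclareMathOperator{\Imag}{Imag}
\DeclareMathOperator{\Log}{Log}

\begin{document}
\title{The Modified Optimal Velocity Model:\\ A Short Proof of the Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platoon of vehicles in uniform motion becomes unstable if its drivers react too slowly. For the Modified Optimal Velocity Model (MOVM), Kamath, Jagannathan and Raina gave the exact delay threshold for local stability, meaning that all characteristic roots have negative real parts, and showed that a Hopf bifurcation occurs there. We give a short proof of this result. As in their work, the sensitivity coefficient and the equilibrium slope of the optimal velocity function are positive. We write the characteristic equation in logarithmic coordinates and observe that the resulting function has a derivative with positive real part. This one inequality yields the necessary and sufficient condition, the number of unstable roots and the transversality condition. The roots are located by calculus at a fixed delay, without Rouch\'e's theorem, the argument principle or Pontryagin's criterion. When the optimal velocity function is twice continuously differentiable, the Hopf theorem then provides periodic solutions. The delays may be distinct or equal.
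\end{abstract}

\section{Introduction}
\label{sec:intro}

Car-following models describe how a vehicle adjusts its speed to the traffic ahead of it. A human driver or a controller makes this adjustment with a delay, and a basic design question is how much delay a platoon can tolerate. The answer depends on the roots of a transcendental equation. Its purely imaginary roots are usually easy to find. The work lies in showing where all the other roots are.

Kamath, Jagannathan and Raina~\cite{KJR} studied this question for the Modified Optimal Velocity Model (MOVM), which describes a platoon on a straight road. Let $a>0$ be the sensitivity coefficient, let $\tilde d>0$ be the slope of the optimal velocity function at the equilibrium headway, and put
\begin{align}
\label{eq:crit}
\chi=\sqrt{\frac{a\big(a+\sqrt{a^2+4\tilde d^{\,2}}\big)}{2}},\qquad
\tau_{cr}=\frac{1}{\chi}\tan^{-1}\left(\frac{\chi}{\tilde d}\right).
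\end{align}
Their main result~\cite[Section V]{KJR} is that the MOVM is locally stable if and only if every reaction delay is less than $\tau_{cr}$, and that stability is lost through a Hopf bifurcation. In this paper, we deduce this result from a single inequality,~\eqref{eq:key} below.

\subsection{Related work on the stability condition}

The optimal velocity model is due to Bando \emph{et al.}~\cite{B95}, and a reaction delay was added in~\cite{B98}. Orosz and St\'ep\'an~\cite{OS} analyzed Hopf bifurcations in a delayed model of this type on a ring road. For the MOVM, the problem reduces to the equation $\lambda^2+(a\lambda+d)e^{-\lambda\tau}=0$ with $d=a\tilde d$, whose stability region is classical.

The shortest complete derivations that we know use the stability-switch method of Cooke and Grossman~\cite{CG}; see also~\cite{WM,RW}. One first checks stability at zero delay. One then bounds the roots in the right half-plane and applies Rouch\'e's theorem, to show that their number can change only at a crossing of the imaginary axis. Finally, one finds all the crossings and computes their directions. The argument in~\cite{KJR} is of this kind. It computes the first crossing and its direction, asserts stability for small values of the bifurcation parameter, and leaves the Rouch\'e step implicit. Other derivations use the Nyquist criterion~\cite{Ny} or Pontryagin's theorem~\cite[Chapter 13]{BC}, both of which rest on the argument principle.

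Direct arguments at a fixed delay are known for first-order equations, going back to Hayes~\cite{Ha}. Wang~\cite{Wa} gives an elementary one that treats modulus and phase separately, and Nishiguchi~\cite[Appendix A]{Ni} uses the Lambert $W$ function. Recently, Gumussoy, Bouzidi and Quadrat~\cite{GBQ} used monotone arcs of a phase function to find the crossings of a vertical line as the delay varies.

Our ingredients are also classical. The separation into a modulus condition and a phase condition underlies the root-locus method~\cite{Ev}. Positivity of the real part of a derivative is the Noshiro--Warschawski condition for univalence~\cite[Chapter 2]{Du}, and the monotonicity of the phase along a level curve of the modulus comes from the Cauchy--Riemann equations. What we add is the observation that this condition holds for the present equation, in the variable $\log\lambda$, on the whole right half-plane, and that it settles the problem. We have not found this argument in the literature.

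\subsection{Our contributions}
Under the assumptions $a>0$ and $\tilde d>0$, we do the following.
\begin{itemize}
\item[(1)] We prove that all characteristic roots of the MOVM have negative real parts if and only if every delay is less than $\tau_{cr}$. The same argument counts the unstable roots. It uses only differentiation, the intermediate value theorem and the implicit function theorem.
\item[(2)] We obtain the transversality condition from the same inequality. If the optimal velocity function is $\mathcal C^2$ near the equilibrium headway, as the Hopf theorem requires, periodic solutions bifurcate at the threshold.
\item[(3)] We allow several vehicles to have the same delay, a case that is set aside in~\cite{KJR}.
\end{itemize}

Section~\ref{sec:models} recalls the model. Section~\ref{sec:arb} contains the proof and compares it with the earlier ones, and Section~\ref{sec:conc} concludes.

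\section{Models}
\label{sec:models}

This section fixes the notation, which follows~\cite{KJR}, and derives the characteristic equation. We write $j=\sqrt{-1}$.

\subsection{The setting}
A lead vehicle is followed on a single lane by vehicles $1,\dots,N$. Vehicle $i$ has headway $y_i$, relative velocity $v_i$ and reaction delay $\tau_i\ge0$. After a finite time the leader moves at a constant velocity $\dot x_0>0$, and we study the platoon from then on. The optimal velocity function $V$ is continuously differentiable, and the equilibrium headway $y^*$ satisfies $V(y^*)=\dot x_0$. Throughout, as in~\cite{KJR},
\begin{align*}
a>0,\qquad \tilde d=V'(y^*)>0,\qquad d=a\tilde d.
\end{align*}

\subsection{The Modified Optimal Velocity Model (MOVM)}
With the exogenous bifurcation parameter $\kappa>0$ used in~\cite{KJR}, the dynamics are
\begin{align}
\nonumber
\dot v_1(t)&=\kappa a\big(\dot x_0-V(y_1(t-\tau_1))-v_1(t-\tau_1)\big),\\
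\nonumber
\dot v_k(t)&=\kappa a\big(V(y_{k-1}(t-\tau_{k-1}))-V(y_k(t-\tau_k))-v_k(t-\tau_k)\big),\\
\label{eq:movm}
\dot y_i(t)&=\kappa v_i(t),
\end{align}
for $2\le k\le N$ and $1\le i\le N$. The MOVM itself is the case $\kappa=1$. The equilibrium is $v_i=0$, $y_i=y^*$.

Linearize~\eqref{eq:movm} about the equilibrium, and order the variables as $v_1,y_1,\dots,v_N,y_N$. No vehicle is influenced by those behind it. Hence the characteristic matrix is block lower triangular, with diagonal blocks
\begin{align*}
\begin{bmatrix}\lambda+\kappa a e^{-\lambda\tau_i}&\kappa d e^{-\lambda\tau_i}\\ -\kappa&\lambda\end{bmatrix}.
\end{align*}
The characteristic equation is therefore
\begin{align}
\label{eq:char}
\prod_{i=1}^N\kappa^2 f_{\kappa\tau_i}(\lambda/\kappa)=0,\qquad\text{where}\quad
f_\tau(\lambda)=\lambda^2+(a\lambda+d)e^{-\lambda\tau}.
\end{align}
As in~\cite{KJR}, system~\eqref{eq:movm} is called \emph{locally stable} if all roots of~\eqref{eq:char} have negative real parts. This is equivalent to exponential stability of the linearized system~\cite{HL}.

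\section{The arbitrary-delay regime}
\label{sec:arb}

We first locate all the roots of $f_\tau$ in the closed right half-plane, which gives the stability condition. We then treat the Hopf bifurcation. The definitions~\eqref{eq:crit} give $\chi^4=a^2\chi^2+d^2$ and $\tan(\chi\tau_{cr})=a\chi/d$, so that
\begin{align}
\label{eq:polar}
d\pm ja\chi=\chi^2e^{\pm j\chi\tau_{cr}},\qquad 0<\chi\tau_{cr}<\pi/2.
\end{align}

\subsection{Necessary and sufficient condition}
\label{sec:nsc}

Fix $\tau\ge0$. Zero is not a root, since $f_\tau(0)=d$. Every other point of the closed right half-plane is $\lambda=e^z$ for exactly one $z$ in the strip $|\Imag z|\le\pi/2$. Define
\begin{align*}
H(z)=2z+\tau e^z-\Log(ae^z+d),
\end{align*}
where $\Log$ is the principal logarithm. On the strip, $\Real(ae^z+d)\ge d$, so $H$ is analytic in a neighborhood of it. Also,
\begin{align}
\label{eq:factor}
f_\tau(\lambda)=(a\lambda+d)e^{-\lambda\tau}\big(e^{H(z)}+1\big).
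\end{align}
Thus $\lambda$ is a root exactly when $H(z)$ is an odd multiple of $j\pi$.

\emph{Step 1 (the inequality):} Since $\Real\lambda\ge0$ and $\Real(a\lambda+d)>0$, we have on the whole strip
\begin{align}
\label{eq:key}
\Real H'(z)=\Real\left(1+\tau\lambda+\frac{d}{a\lambda+d}\right)>1.
\end{align}
In particular, $\Real(1/H')>0$. As $H'\neq0$, it follows from~\eqref{eq:factor} that every root in the closed right half-plane is simple.

\emph{Step 2 (the modulus):} For each $\theta\in[-\pi/2,\pi/2]$, the function $\rho\mapsto\Real H(\rho+j\theta)$ on $\mathbb R$ has slope greater than $1$, by~\eqref{eq:key}. It therefore has exactly one zero $\rho(\theta)$, which is continuously differentiable in $\theta$ by the implicit function theorem. All roots in the closed right half-plane come from points of the curve $z(\theta)=\rho(\theta)+j\theta$.

\emph{Step 3 (the phase):} On this curve, $H(z(\theta))=j\varphi(\theta)$ with $\varphi$ real. Differentiation gives $\rho'+j=j\varphi'/H'$, whose imaginary part reads
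\begin{align*}
1=\varphi'\,\Real(1/H').
\end{align*}
So $\varphi$ is strictly increasing. By~\eqref{eq:polar},
\begin{align}
\label{eq:ends}
H(\ln\chi\pm j\pi/2)=\pm jM,\qquad\text{where}\quad M=\pi+\chi(\tau-\tau_{cr}).
\end{align}
These values are purely imaginary, so the two ends of the curve correspond to $\lambda=\pm j\chi$, and $\varphi$ increases from $-M$ to $M$.

Hence \emph{the roots of $f_\tau$ in the closed right half-plane are in one-to-one correspondence with the odd multiples of $\pi$ in $[-M,M]$}. A root is purely imaginary exactly when it corresponds to an endpoint. Comparing $M$ with $\pi$, we find that
\begin{itemize}
\item[(i)] if $\tau<\tau_{cr}$, there is no root with $\Real\lambda\ge0$;
\item[(ii)] if $\tau=\tau_{cr}$, the only roots with $\Real\lambda\ge0$ are the simple roots $\pm j\chi$;
\item[(iii)] if $\tau>\tau_{cr}$, there are exactly $2\lceil\chi(\tau-\tau_{cr})/(2\pi)\rceil\ge2$ roots with $\Real\lambda>0$.
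\end{itemize}
For $0\le\tau\le\tau_{cr}$, the ceiling in (iii) equals zero, because $\chi\tau_{cr}<\pi/2$. Applying (i)--(iii) to each factor of~\eqref{eq:char} proves the following.

\begin{theorem}
\label{thm:stab}
Let $a,\tilde d,\kappa>0$ and $\tau_1,\dots,\tau_N\ge0$. System~\eqref{eq:movm} is locally stable if and only if $\kappa\tau_i<\tau_{cr}$ for every $i$. In particular, the MOVM is locally stable if and only if
\begin{align*}
\tau_i<\frac1\chi\tan^{-1}\left(\frac{\chi}{\tilde d}\right),\qquad i=1,\dots,N.
\end{align*}
Counted with multiplicity,~\eqref{eq:char} has $2\sum_{i=1}^N\lceil\chi(\kappa\tau_i-\tau_{cr})/(2\pi)\rceil$ roots with positive real part.
\end{theorem}

\subsection{Transversality condition}
\label{sec:trans}

At $\tau=\tau_{cr}$, the point $z_0=\ln\chi+j\pi/2$ solves $H=j\pi$, by~\eqref{eq:ends}. Since $H'(z_0)\ne0$, this solution continues to a smooth function $z=\zeta(\tau)$, and $s(\tau)=e^{\zeta(\tau)}$ is the root of $f_\tau$ near $j\chi$. Differentiating $H=j\pi$ with respect to $\tau$ gives $H'\zeta'+s=0$, that is, $s'=-s^2/H'$. Hence, by~\eqref{eq:key},
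\begin{align}
\label{eq:transtau}
\Real s'(\tau_{cr})=\chi^2\Real\big(1/H'(z_0)\big)>0.
\end{align}
If $\tau_i>0$, the corresponding root of the $i^{th}$ factor of~\eqref{eq:char} is $\lambda(\kappa)=\kappa s(\kappa\tau_i)$. Its derivative is $s+\kappa\tau_is'$, and $s(\tau_{cr})$ is purely imaginary. Therefore
\begin{align}
\label{eq:transkappa}
\Real\left(\frac{\mathrm d\lambda}{\mathrm d\kappa}\right)_{\kappa=\tau_{cr}/\tau_i}=\tau_{cr}\Real s'(\tau_{cr})>0.
\end{align}

To pass to the non-linear system we use, as does~\cite{KJR}, the Hopf theorem for retarded equations~\cite[Chapter 11, Theorem 1.1]{HL}. It concerns an equation $\dot x(t)=F(\kappa,x_t)$, where $x_t$ is the history segment, $F$ is $\mathcal C^2$ and $F(\kappa,0)=0$. Suppose that at $\kappa=\kappa_0$ the linearization has simple characteristic roots $\pm j\omega_0\neq0$, that no other root is an integer multiple of $j\omega_0$, and that the continuation $\lambda(\kappa)$ of $j\omega_0$ satisfies $\Real\lambda'(\kappa_0)\neq0$. Then there is a one-parameter family of non-constant periodic solutions along which the amplitude tends to $0$, the parameter to $\kappa_0$, and the period to $2\pi/\omega_0$.

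Let $\tau_{\max}=\max_i\tau_i>0$, $\kappa_{cr}=\tau_{cr}/\tau_{\max}$ and $\omega_0=\kappa_{cr}\chi$, and suppose that $V$ is $\mathcal C^2$ near $y^*$. If only one vehicle has the delay $\tau_{\max}$, then by (i) and (ii) the only roots of~\eqref{eq:char} in the closed right half-plane at $\kappa=\kappa_{cr}$ are $\pm j\omega_0$, and they are simple. Together with~\eqref{eq:transkappa}, this verifies the hypotheses of the Hopf theorem.

If several vehicles have the delay $\tau_{\max}$, let $m$ be the last of them, and hold vehicles $1,\dots,m-1$ at the equilibrium. Their equations are then satisfied. Since $V(y^*)=\dot x_0$, vehicles $m,\dots,N$ obey a system of the form~\eqref{eq:movm} in which only one vehicle has the largest delay. Its periodic solutions are thus periodic solutions of the whole platoon. This completes the proof of the second half of the result.

\begin{theorem}
\label{thm:hopf}
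Let $a,\tilde d>0$ and $\tau_{\max}>0$. System~\eqref{eq:movm} is locally stable for $0<\kappa<\kappa_{cr}$, and has a characteristic root with positive real part for every $\kappa>\kappa_{cr}$. At $\kappa=\kappa_{cr}$, each vehicle with delay $\tau_{\max}$ contributes one pair of roots $\pm j\omega_0$, which crosses the imaginary axis from left to right with non-zero speed. All other roots then have negative real parts. If $V$ is $\mathcal C^2$ near $y^*$, a Hopf bifurcation occurs: a family of non-constant periodic solutions branches from the equilibrium at $\kappa_{cr}$, with periods tending to $2\pi/\omega_0$.
\end{theorem}

\subsection{Discussion}
We close the section with some remarks on the proof and its scope.
\begin{itemize}
\item[(1)] The stability-switch method needs a stable starting point, a bound on the unstable roots, Rouch\'e's theorem, and the location and direction of every crossing. Section~\ref{sec:nsc} replaces all of these by~\eqref{eq:key} and the evaluation~\eqref{eq:ends}. Necessity and sufficiency are obtained together, and neither depends on the transversality condition. The no-delay regime is the case $\tau=0$ of (i).
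\item[(2)] In control terms, $\pi-M=\chi(\tau_{cr}-\tau)$ is the phase margin of the loop $(a\lambda+d)e^{-\lambda\tau}/\lambda^2$. The Nyquist criterion follows the phase along the imaginary axis, and needs a winding number to detect the roots. We follow it along the curve of unit gain, which passes through the roots themselves.
\item[(3)] Inequality~\eqref{eq:transtau} is the transversality condition with the delay as the parameter. So the crossing does not depend on the introduction of $\kappa$.
\item[(4)] The theorems do not determine whether the bifurcation is supercritical or subcritical, or whether the periodic solutions are orbitally stable. These depend on higher derivatives of $V$, and are studied separately in~\cite[Section VIII]{KJR}. The analyses of non-oscillatory convergence and of the rate of convergence in~\cite{KJR} are also separate from the result proved here.
\end{itemize}

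\section{Concluding Remarks}
\label{sec:conc}

We gave a short proof of the stability condition for the MOVM and of the Hopf bifurcation at its boundary. In logarithmic coordinates, the roots of each characteristic factor in the closed right half-plane lie on one curve, along which the phase is strictly increasing. The phase at the ends of this curve determines the number of unstable roots, and the inequality that makes it increase also gives transversality.

\subsection*{Avenues for further research}
On a ring road, the coefficient $d$ becomes complex, and the proof of~\eqref{eq:key} no longer applies as it stands. It would be useful to know whether a similar argument covers that case. When several vehicles share the largest delay, we constructed one family of periodic solutions, and the full local dynamics remain to be described.

\end{document}
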